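# Nearly tight worst-case bounds for multicommodity survivable network design

Claude

*Autonomous unpublished manuscript*

**Summary.** In the network design problem of Stoer and Dahl, capacities on the edges of an undirected graph $G=(V,E)$ are bought in discrete steps. All demands must be routable simultaneously, possibly also after a single edge or node failure. We give a polynomial-time algorithm with ratio $24|V|$ and prove that ratio $|V|^{1-\varepsilon}$ is NP-hard to attain for every $\varepsilon>0$. The lower bound holds on series-parallel graphs, with or without failures. Without failures it also holds for three demands on general graphs. It follows that, unless NP = coNP, no class of valid inequalities with short certificates guarantees a linear programming bound within a factor $|V|^{1-\varepsilon}$ of the optimum.

*Mathematics Subject Classification:* 90C35, 90C57, 68Q17, 68W25

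## 1. Introduction

A planner who extends a communication network selects a capacity for every link from a price list. The selected capacities must carry the traffic, and often they must still do so when a component fails. Stoer and Dahl [17] called this problem MULTISUN and derived several classes of valid inequalities for it. They hoped that such a partial description of the polytope would give good lower bounds, and they asked for heuristics with a worst-case analysis.

This paper determines what can be guaranteed in both respects. Unless P = NP, the best ratio attainable in polynomial time is $|V|$, up to a factor $|V|^{\varepsilon}$. Unless NP = coNP, the same barrier applies to every linear relaxation whose inequalities have short certificates, even if they could be separated for free.

Raising all edges to a common price threshold gives the ratio $|E|$. For the related problem in which demands are served one at a time, Carr et al. [3] obtained a ratio of one plus the largest size of a bond, which can be of order $|V|^2$. With a single demand and no failures the two problems coincide. In that case ratio $2^{\log^{1-\delta}|V|}$ is unattainable unless NP has quasi-polynomial algorithms; see [4] for directed graphs and Chakrabarty et al. [5] for undirected graphs. This is the strongest published lower bound for MULTISUN that we know of, and it is smaller than every power of $|V|$. Without failures, polylogarithmic ratios are known for subadditive costs [6], and for uniform capacities that may be exceeded by a polylogarithmic factor [2].

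Our lower bound is first proved for the problem of violating few inequalities of a linear system, studied by Amaldi and Kann [1]. The proof draws on the following ideas.

- Umans [19] and Ta-Shma, Umans and Zuckerman [18] obtained large gaps by encoding a witness as its neighborhood in an unbalanced disperser. Their problems allow general computation for decoding, whereas we must decode with linear inequalities.
- We use the Parvaresh–Vardy code [15], as analyzed by Guruswami, Umans and Vadhan [9], in its additive form [7].
- Marx [13] ran through a family of hash functions inside a monotone circuit. Our "names" play a similar role.
- Itai [11] and De Loera and Onn [8] showed that directed two-commodity flows and three-way transportation problems can express arbitrary linear systems. We need undirected versions of linear size, one of them on series-parallel graphs.

The algorithm uses successive sparse subgraphs in the manner of Nagamochi and Ibaraki [14].

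Section 2 states the models and results, and Sect. 3 gives the algorithm. Sect. 4 constructs hard linear systems, which Sect. 5 turns into networks. Open questions are collected in Sect. 6.

Graphs are undirected and simple. A graph is *series-parallel* if it has no $K_4$ minor. We write $\mathbb F_q$ for the field with $q$ elements. We say that it is *NP-hard to distinguish* (a) from (b) if a deterministic polynomial-time reduction maps satisfiable 3SAT formulas to instances with (a), and unsatisfiable ones to instances with (b).

## 2. Mathematical model and main results

### 2.1. The models

We follow [17]. The input is a supply graph $G=(V,E)$ with positive demands between certain pairs of nodes. Each edge $e$ has available capacities $0=M_e^0<M_e^1<\dots<M_e^{T_e}$, the last of which is at least the total demand. The step from $M_e^{t-1}$ to $M_e^t$ costs $c_e^t\ge0$. All data are rational.

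A *design* $y$ selects an available capacity $y_e$ for every edge. If $y_e=M_e^t$, the edge costs $C_e(y_e)=c_e^1+\dots+c_e^t$. The cost of $y$ is the sum over all edges.

In **Model 1**, a capacity vector is *feasible* if it admits a fractional multicommodity flow meeting all demands. The two directions of an edge share its capacity.

In **Model 2**, such a flow must also exist after the deletion of any one edge. In a second version of Model 2, it must in addition exist after the deletion of any one node together with the demands at that node. Our statements hold for both versions.

Feasibility is tested by solving one linear program for each operating state. We assume that a feasible design exists and write OPT for the least cost of one. Encode a design by setting $x_e^t=1$ if $y_e\ge M_e^t$ and $x_e^t=0$ otherwise, for $1\le t\le T_e$. The polytope MSUN is the convex hull of these vectors over all feasible designs.

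### 2.2. Results

**Theorem 1.** *In Models 1 and 2, a feasible design of cost at most $24|V|\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Theorem 2.** *Let $0<\varepsilon<1/2$. It is NP-hard to distinguish*

$$\text{(a)}\quad \mathrm{OPT}\le |V|^{\varepsilon}\qquad\text{from}\qquad\text{(b)}\quad \mathrm{OPT}\ge |V|^{1-\varepsilon}$$

*in each of the following cases, with all data integral and of magnitude $O(|V|^2)$:*

*(i) Model 1, with a series-parallel supply graph and all demands equal to 1;*

*(ii) Model 2, with a series-parallel supply graph;*

*(iii) Model 1, with three demands.*

*In (i) and (ii), alternative (b) can be strengthened: every design $y$ for which $(1+|V|^{-7})\,y$ is feasible costs at least $|V|^{1-\varepsilon}$.*

For one or two demands, feasibility is decided by the cut inequalities [10]. So (iii) concerns the smallest number of demands for which other metric inequalities are needed.

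Call a class of valid inequalities for MSUN *certifiable* if its members have polynomial encoding length and membership, given the instance, is in NP. The band and strengthened band inequalities of [17] are examples, since the underlying metric inequality is a certificate. The *bound* of a class is the minimum of $c^{\mathrm T}x$ subject to its members and $0\le x\le1$.

**Corollary 3.** *Fix one of the models and $\varepsilon>0$. If the bound of some certifiable class is at least $\mathrm{OPT}/|V|^{1-\varepsilon}$ on all series-parallel instances, then NP = coNP.*

## 3. An algorithm with linear ratio

The idea is that one sparse spanning subgraph can stand in for one unknown edge of an optimal design.

Given a set of weighted edges, scan it in order of nonincreasing weight. Take an edge unless the edges already taken contain two internally node-disjoint paths between its ends. We call the resulting set a *skeleton*.

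**Lemma 4.** *A skeleton has at most $2(|V|-1)$ edges. If $e$ was scanned but not taken, the skeleton contains two internally node-disjoint paths between the ends of $e$, all of whose edges weigh at least as much as $e$.*

*Proof.* The second statement follows from the scanning order. For the first, count the blocks that contain an edge. At most $|V|-1$ of the edges taken join two components, and each of these creates one block. Every other edge taken joins two nodes of one component that have no common block, so it reduces the number of blocks. □

For $\theta\ge0$, let $y^\theta$ give each edge its largest capacity of cost at most $\theta$. Find the least $\theta$ among the numbers $C_e(M_e^t)$, $t\ge 0$, for which $y^\theta$ is feasible. Then $\theta\le\mathrm{OPT}\le|E|\theta$. If $\theta=0$ or $|E|=1$, we are done. Otherwise, by trying $\theta,2\theta,4\theta,\dots$, we may assume that we know a number $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

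Put $J=\lceil\log_2|E|\rceil$ and $\theta_j=2^{-j}U$. For nonnegative integers $k_1,\dots,k_J$, consider the following procedure. Start with $y=y^{\theta_J}$, and perform these steps for $j=J,J-1,\dots,1$.

1. Give each edge the weight $w_e=y_e^{\theta_{j-1}}-y_e\ge0$.
2. Form $k_j$ skeletons in succession, each from the edges not used by the earlier skeletons of this round.
3. Raise $y_e$ to $y_e^{\theta_{j-1}}$ on all these skeletons.

Fix an optimal design $y^*$ and let $X_j=\{e: C_e(y_e^*)>\theta_j\}$. Then $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_J$.

**Lemma 5.** *If $k_j\ge|X_j|$ for all $j$, the procedure returns a feasible design.*

*Proof.* Before round $j$, let $\bar y$ equal $\max(y_e,y_e^*)$ on $X_j$ and $y_e$ elsewhere. We show that $\bar y$ is always feasible. Initially $\bar y\ge y^*$. At the end $\bar y=y$, because $X_0=\emptyset$.

Let $\bar y'$ be the corresponding vector after round $j$, defined with $X_{j-1}$, and put $Y=\{e:\bar y'_e<\bar y_e\}$. An edge $e\in Y$ lies in $X_j\setminus X_{j-1}$, so $y_e^*\le y_e^{\theta_{j-1}}$. Hence $e$ belongs to no skeleton of this round, and $\bar y_e-\bar y'_e\le w_e$.

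The skeletons are edge-disjoint, so at most $|X_j|-|Y|$ of them meet $X_j$. We can therefore assign to each $e\in Y$ its own skeleton $F_e$ disjoint from $X_j$. Every $g\in F_e$ satisfies $\bar y'_g=\bar y_g+w_g$.

Take any operating state and a flow for it within $\bar y$. If $e\in Y$ operates in this state, then so does one of the two paths in $F_e$ given by Lemma 4. Move the excess flow of $e$, which is at most $w_e$, to that path. Doing this for all $e\in Y$ gives a flow within $\bar y'$. □

*Proof of Theorem 1.* Summing a geometric series for each edge gives $\sum_j|X_j|\theta_j\le2\,\mathrm{OPT}$. Hence $\sum_j|X_j|2^{-j}\le2$.

For every nonnegative integer vector $(\kappa_1,\dots,\kappa_J)$ with sum at most $3J$, run the procedure with $k_j=\lfloor\kappa_j2^j/J\rfloor$. Return the cheapest feasible result. There are at most $2^{4J}\le(2|E|)^4$ such vectors, and $k_j\le6|E|$, so the time is polynomial.

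The vector $\kappa_j=\lceil J|X_j|2^{-j}\rceil$ is among those tried, and it gives $k_j\ge|X_j|$. Its result is feasible by Lemma 5. Since $\sum_jk_j2^{-j}\le3$, the cost of this result is at most

$$|E|\theta_J+2(|V|-1)\sum_jk_j\theta_{j-1}\le U+12(|V|-1)U\le24|V|\cdot\mathrm{OPT}.\qquad\square$$

## 4. Linear systems with a large gap

A *system* has variables $z_j\in[0,1]$. A *literal* is an expression $z_j$ or $1-z_j$. Row $i$ of the system has the form

$$\lambda_{i1}+\dots+\lambda_{in_i}\le b_i, \tag{6}$$

where the $\lambda$'s are literals, $n_i\ge1$, and $b_i\in\{0,\dots,n_i\}$. Some rows of the form $z_j\le0$ are declared *soft*, and all other rows are *hard*. The *size* of the system is $N=\sum_in_i$.

A homogeneous inequality with coefficients $\pm1$ takes the form (6) when a constant is added to both sides. This does not change the amount by which a vector violates it.

**Theorem 7.** *Let $0<\varepsilon<1/2$. It is NP-hard to distinguish the following two cases.*

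*(a) Some 0/1 vector satisfies all hard rows and violates at most $N^\varepsilon$ soft rows.*

*(b) Every vector with entries in $[0,1]$ that violates no hard row by more than $1/(2N)$ violates at least $N^{1-\varepsilon}$ soft rows by more than $1/(2N)$.*

### 4.1. Symbols and names

We start from the following problem. Given nonempty sets $A_1,\dots,A_n\subseteq\mathbb F_2^n$ with at most seven elements each, decide whether there is a *zero-sum choice*, that is, one vector from each set such that the sum is zero.

3SAT reduces to this problem. Use one coordinate for each pair of a clause and a variable in it. The set of a variable consists of zero and the incidence vector of its coordinates. The set of a clause consists of its satisfying assignments, written in its own coordinates. A choice sums to zero exactly when the clause assignments agree with the variable assignments.

Fix an integer $k\ge2$, which will depend only on $\varepsilon$. By adding zero coordinates and sets $\{0\}$, we may assume that the dimension and the number of sets are the same sufficiently large power of two $n\ge4k$. Put

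$$h=n^k,\qquad q=n^{k+3},\qquad L=h^k,\qquad Z=q^k=Ln^{3k}. \tag{8}$$

Identify each $w\in\mathbb F_2^n$ with a polynomial $w(X)$ of degree less than $n$. Choose an irreducible polynomial $P$ of degree $n$ over $\mathbb F_q$. In characteristic two, such polynomials, and hence all the fields we use, can be constructed in deterministic polynomial time [16].

Let $w^{(j)}$ be the remainder of $w^{h^j}$ modulo $P$. For $r\in\mathbb F_q$, the *symbol* of $w$ at $r$ is

$$\varphi_r(w)=\bigl(w^{(0)}(r),\dots,w^{(k-1)}(r)\bigr)\in\Gamma:=\mathbb F_q^k .$$

Since $h$ is a power of two, each map $\varphi_r$ is additive. The next lemma is a special case of the argument in [9].

**Lemma 9.** *Let $S\subseteq\Gamma$ with $|S|<L$. Fewer than $L$ vectors $w$ satisfy $\varphi_r(w)\in S$ for at least $q/(4n)$ values of $r$.*

*Proof.* There are $L$ monomials in $k$ variables that have degree less than $h$ in each variable. So some nonzero linear combination $Q$ of them vanishes on $S$.

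For $w$ as in the statement, the polynomial $Q(w^{(0)}(X),\dots,w^{(k-1)}(X))$ has degree less than $khn\le q/(4n)$. It has at least $q/(4n)$ roots and is therefore zero. Reducing modulo $P$ shows that $w$, as an element of the field $\mathbb F_q[X]/(P)$, is a root of $Q(Y,Y^h,\dots,Y^{h^{k-1}})$. Distinct monomials of $Q$ give distinct powers of $Y$. This last polynomial is thus nonzero, and its degree is less than $L$. □

Let $\mathbb F$ be the field with $Z^2$ elements. For $p\in\mathbb F$, the *name* of $w$ at $p$ is the value $w(p)$. Names are additive as well. Two distinct vectors have the same name for fewer than $n$ values of $p$.

### 4.2. The basic system

We want to follow the partial sums of a choice and to charge for their symbols. A system of polynomial size cannot have a variable for every partial sum, but it can have one for every name. If few symbols are paid for, Lemma 9 leaves a short list of partial sums. This list does not depend on $p$, so for some $p$ the names identify its members.

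For each pair $(p,r)\in\mathbb F\times\mathbb F_q$, form a layered digraph with nodes $(i,a,\gamma)$, where $0\le i\le n$, $a\in\mathbb F$ and $\gamma\in\Gamma$. For all $i\ge1$, $a$, $\gamma$ and $b\in A_i$, it has an arc

$$(i-1,\,a,\,\gamma)\longrightarrow\bigl(i,\;a+b(p),\;\gamma+\varphi_r(b)\bigr).$$

The *basic system* has the following variables:

- an *output* $\tau$;
- a *switch* $\sigma_\gamma$ for each $\gamma\in\Gamma$;
- a variable $u_{pr}(\nu)$ for each node $\nu$, and a variable $f_{pr}(\alpha)$ for each arc $\alpha$, of each digraph;
- a variable $g_p(i,a)$ for all $p,a\in\mathbb F$ and $1\le i\le n$.

Its rows are, for all $p$ and $r$,

$$
\begin{array}{lll}
\text{(i)}&\tau\le u_{pr}(0,0,0),&\\[2pt]
\text{(ii)}&u_{pr}(\nu)\le\sum_{\alpha\text{ leaving }\nu}f_{pr}(\alpha)&\text{for }\nu\text{ in layers }0,\dots,n-1,\\[2pt]
\text{(iii)}&\sum_{\alpha\text{ entering }\nu}f_{pr}(\alpha)\le u_{pr}(\nu)&\text{for }\nu\text{ in layers }1,\dots,n,\\[2pt]
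\text{(iv)}&u_{pr}(i,a,\gamma)\le\sigma_\gamma&\text{for }i\ge1\text{ and all }a,\gamma,\\[2pt]
\text{(v)}&u_{pr}(i,a,\gamma)\le g_p(i,a)&\text{for }i\ge1\text{ and all }a,\gamma,\\[2pt]
\text{(vi)}&\sum_a g_p(i,a)\le\tau&\text{for }i\ge1,\\[2pt]
\text{(vii)}&g_p(n,a)\le0&\text{for }a\ne0.
\end{array}\tag{10}
$$

There are $Z^2q$ digraphs with $(n+1)Z^3$ nodes each. So the size is $O(nqZ^5)$, which is at most $Z^6$ for large $n$. The zero vector satisfies (10).

**Lemma 11.** *If a zero-sum choice exists, then (10) has a 0/1 solution with $\tau=1$ and at most $nq$ nonzero switches.*

*Proof.* Let $0=w_0,w_1,\dots,w_n=0$ be the partial sums of the choice. In the digraph for $(p,r)$, the chosen vectors define a path through the nodes $(i,w_i(p),\varphi_r(w_i))$. Set $u_{pr}$ and $f_{pr}$ to 1 along this path. Also set $\tau$, all $g_p(i,w_i(p))$ and all $\sigma_{\varphi_r(w_i)}$ to 1, for $i\ge1$. Set all other variables to 0. □

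**Lemma 12.** *Suppose that no zero-sum choice exists. Let $\theta>0$, and consider a nonnegative vector that violates no row of (10) by more than $\theta$. If $\tau\ge Z\theta$, then at least $L$ switches exceed $\theta$.*

*Proof.* Suppose that $S=\{\gamma:\sigma_\gamma>\theta\}$ has fewer than $L$ elements. Let $\mathcal L$ be the set of vectors $w$ with $\varphi_r(w)\in S$ for at least $q/(4n)$ values of $r$. By Lemma 9, $|\mathcal L|<L$. Define

$$R_0=\{0\},\qquad W_i=R_{i-1}+A_i,\qquad R_i=W_i\cap\mathcal L\qquad(1\le i\le n).$$

Then $|R_i|\le L$ and $|W_i|\le7L$. Every element of $W_n$ is the sum of a choice, so $0\notin W_n$.

Each set $W_i\cup\{0\}$ contains at most $32L^2$ pairs. Since $32n^2L^2<Z^2$, there is a $p$ for which the names are distinct within each of these $n$ sets. Fix this $p$ and put

$$u_r(i,w)=u_{pr}\bigl(i,w(p),\varphi_r(w)\bigr),\qquad \bar u(i,w)=\frac1q\sum_ru_r(i,w),\qquad m_i=\sum_{w\in R_i}\bar u(i,w).$$

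By (i), $m_0\ge\tau-\theta$. We bound the decrease from $m_{i-1}$ to $m_i$.

For fixed $r$, the vectors of $R_{i-1}$ give distinct nodes of layer $i-1$. By additivity, every arc leaving one of these nodes enters the node of a vector in $W_i$. Summing (ii) and (iii) over these nodes and averaging over $r$ gives

$$m_{i-1}\le\sum_{w\in W_i}\bar u(i,w)+8L\theta .$$

Now let $w\in W_i\setminus R_i$. If $\varphi_r(w)\notin S$, then $u_r(i,w)\le2\theta$ by (iv). The remaining values of $r$ form a fraction less than $1/(4n)$ of all values, and for them we use (v). Thus

$$\bar u(i,w)\le\frac{g_p(i,w(p))}{4n}+2\theta .$$

The names $w(p)$ are distinct. So by (vi), the sum of these bounds over $W_i\setminus R_i$ is at most $\tau/(4n)+15L\theta$. Consequently

$$m_i\ge m_{i-1}-\frac{\tau}{4n}-23L\theta,\qquad\text{and so}\qquad m_n\ge\frac34\tau-(23nL+1)\theta .$$

On the other hand, every $w\in R_n$ has a nonzero name. Hence (v) and (vii) give $m_n\le2L\theta$. It follows that $\tau<35nL\theta\le Z\theta$, a contradiction. □

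### 4.3. Composition

The gap between $nq$ and $L$ is close to the number $Z$ of switches, but the basic system is much larger than $Z$. Composing the system with itself makes this overhead negligible.

*Proof of Theorem 7.* Take one copy of (10) for every string over $\Gamma$ of length less than $k$. Identify the output of the copy $\beta\gamma$ with the switch $\sigma_\gamma$ of the copy $\beta$. All these rows are hard. For the output of the root copy, add the hard row $1-\tau\le0$. For each of the $Z^k$ switches of the copies of length $k-1$, add the soft row $\sigma\le0$. The size satisfies $Z^k\le N\le Z^{k+6}$, and the construction takes polynomial time for fixed $k$.

Suppose that a zero-sum choice exists. Starting at the root, use the solution of Lemma 11 in every copy whose output is 1, and the zero solution in all other copies. At most $(nq)^k$ soft rows are violated.

Suppose that none exists, and that no hard row is violated by more than $1/(2N)$. Put $\theta_j=Z^{-j}/2$, so that $\theta_j\ge1/(2N)$ for $j\le k$. The root output is at least $\theta_0$. By Lemma 12, a copy with output at least $\theta_{j-1}$ has $L$ switches exceeding $\theta_j$. By induction, at least $L^k$ soft rows are violated by more than $\theta_k\ge1/(2N)$.

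Finally, (8) gives

$$(nq)^k\le N^{\frac{k+4}{k(k+3)}}\qquad\text{and}\qquad L^k\ge N^{\frac{k^2}{(k+3)(k+6)}} .$$

The exponents tend to 0 and 1, so a sufficiently large $k$ proves the theorem. □

## 5. From linear systems to networks

Fix a system of size $N$ in which every variable occurs. In both constructions below, row $i$ is represented by a *row edge*, which has to carry twice the left-hand side of (6).

The price lists are the same in both constructions.

- Every edge has a *base capacity*, possibly zero, which is free.
- The row edge of a soft row has a further step of size 2 and cost 1.
- Every edge whose base capacity is below $20N^2$ has a last step, up to capacity $20N^2$, of cost $N$.

The total demand will be at most $20N^2$, and the design using all last steps will be feasible.

For a set $B$ of soft rows, let $y^B$ consist of the base capacities and the steps of cost 1 belonging to $B$. Its cost is $|B|$. The *$B$-relaxed system* is obtained by raising the right-hand sides of the rows in $B$ from 0 to 1.

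### 5.1. Series-parallel supply graphs

Put $K=0$ for Model 1 and $K=4N$ for Model 2.

The graph has two hubs $s$ and $s'$, a node $v_i$ for each row, and $4N$ nodes called *terminals*. The row edge of row $i$ is $sv_i$, with base capacity $2b_i+2n_iK$. Each occurrence of a literal in row $i$ contributes four terminals:

- $o$ and $o'$, each adjacent to $v_i$ and $s'$;
- $a$ and $a'$, each adjacent to $s$ and $s'$.

All edges at terminals have base capacity $1+K$.

Order the four terminals of an occurrence as

$$(o,o',a,a')\ \text{ for a literal } z_j,\qquad (a,o,o',a')\ \text{ for a literal } 1-z_j .$$

For each variable, concatenate the quadruples of its occurrences into a cyclic sequence. Put a demand of 1 between every two consecutive terminals. There are $4N$ unit demands, and every terminal is an end of two of them.

For Model 2, add a demand of $4NK$ between the hubs and an edge $ss'$ of base capacity $20N^2$.

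Deleting $s'$ leaves a tree, so the graph is series-parallel. Also $4N\le|V|\le5N+2$. By the *critical state* we mean the intact network in Model 1, and the failure of $ss'$ in Model 2.

In the critical state, call a path for a demand *regular* if it has exactly two edges at terminals. A unit demand has two regular paths, one through $s'$ and one in the tree $G-s'$. The amount sent on the latter is called its *share*. The hub demand has one regular path through each terminal. All other paths for the demands have at least four edges at terminals.

**Lemma 13.** *If the $B$-relaxed system has a solution $z$, then $y^B$ is feasible.*

*Proof.* Consider the critical state first. Send $K$ units of the hub demand through each terminal. Around the cycle of variable $j$, use the shares $z_j$ and $1-z_j$ alternately, with share $z_j$ on each demand that enters a quadruple. The two shares at a terminal sum to 1, so both its edges carry $1+K$.

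For each occurrence in row $i$, two unit demands use the edge $sv_i$, namely the one entering $o$ and the one leaving $o'$. By the order of the quadruple, both shares equal the value of the literal. So $sv_i$ carries $2n_iK$ plus twice the left-hand side of (6), which is within its capacity.

In every other state of Model 2, the hub demand either uses $ss'$ or has been deleted. The graph is 2-connected, so it remains connected. Every operating edge has at least $4N$ units of capacity left, and the unit demands can be routed on arbitrary paths. □

**Lemma 14.** *If $(1+|V|^{-7})\,y^B$ admits a flow in the critical state, then some vector with entries in $[0,1]$ violates no row of the $B$-relaxed system by more than $1/(2N)$.*

*Proof.* In the critical state all capacities of $y^B$ are at most $12N^2$. So the flow exceeds each of them by at most $\omega=12N^2(4N)^{-7}$.

The total demand is $4N(1+K)$. The $8N$ edges at terminals carry at most $8N(1+K+\omega)$ in total. Hence at most $4N\omega$ units use paths that are not regular. Move these units to regular paths. Each capacity is now exceeded by at most $\omega_1=5N\omega$.

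The two edges of a terminal together carry 2 units of its own demands. So at most $K+\omega_1$ units of the hub demand pass through it. Since the hub demand is $4NK$, any set of $l$ terminals carries at least $lK-4N\omega_1$ units of it.

Remove the hub demand, and subtract $K$ from the capacity of each terminal edge and $2n_iK$ from that of each row edge. The unit demands exceed the remaining capacities by at most $\omega_2=5N\omega_1$.

Let $\rho$ and $\rho'$ be the two shares at a terminal. Its edges carry $\rho+\rho'$ and $2-\rho-\rho'$, so $|\rho+\rho'-1|\le\omega_2$. Define $z_j$ as the share of the demand entering the first quadruple of variable $j$. Going around the cycle, we see that every share is within $4N\omega_2$ of the value $z_j$ or $1-z_j$ used for it in Lemma 13.

The edge $sv_i$ carries $2n_i\le2N$ shares. Therefore row $i$ of the $B$-relaxed system is violated by at most

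$$\frac{\omega_2}{2}+4N^2\omega_2\le125N^4\omega=\frac{1500}{4^7N}<\frac1{2N}.\qquad\square$$

### 5.2. Three demands

The demands are between $s_l$ and $s_l'$, for $l=1,2,3$. Every other node $v$ is either *left* or *right* and has a *type* $\beta_v\in\mathbb Z_+^3$. Whenever $\beta_v(l)>0$, an edge of base capacity $\beta_v(l)$ joins $v$ to $s_l$ if $v$ is left, and to $s_l'$ if $v$ is right. *Middle edges* join left nodes to right nodes. They have base capacity 1 unless stated otherwise.

For row $i$, create

- a left node $v_i$ of type $(0,n_i,0)$;
- a left node $v_i'$ of type $(n_i,0,0)$;
- a right node $v_i''$ of type $(n_i,n_i,0)$.

The row edge is $v_iv_i'$, with base capacity $2b_i$. Add a middle edge $v_i'v_i''$ of base capacity $n_i$.

For each variable, create a cycle of middle edges with six nodes per occurrence. The nodes are alternately left and right, and their types repeat the pattern

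$$(1,1,1),\ (0,1,1),\ (0,1,1),\ (1,1,1),\ (1,0,1),\ (1,0,1).$$

Each occurrence thus owns one left and one right node of type $(1,1,1)$. Suppose that it lies in row $i$.

- For a literal $z_j$, join the left node to $v_i''$ and the right node to $v_i$.
- For a literal $1-z_j$, join the left node to $v_i$ and the right node to $v_i''$, each by two middle edges through a new node of type $(1,1,0)$.

At every left or right node, the base capacities of the middle edges add up to the sum of the entries of its type. The left types and the right types have the same sum $(d_1,d_2,d_3)$, and we take these three numbers as the demands. We have $6N\le|V|\le11N+6$.

**Lemma 15.** *In Model 1, $y^B$ is feasible if and only if the $B$-relaxed system has a solution.*

*Proof.* Suppose that a flow exists. The edges at the sources, the middle edges and the edges at the sinks form three disjoint cuts. Each separates all sources from all sinks and has capacity $d_1+d_2+d_3$. So all these edges are saturated, and every flow path crosses each cut exactly once.

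Record on each middle edge the vector of the three amounts it carries from left to right. At every left or right node other than the $v_i$ and $v_i'$, these vectors sum to the type. No flow of commodity 3 reaches $v_i$ or $v_i'$.

Consider a node of type $(1,1,1)$. Its middle edge outside the cycle carries no commodity 3. One of its cycle edges carries no commodity 1, and the other carries no commodity 2. The three vectors must therefore be

$$(z,\,1-z,\,0),\qquad(0,\,z,\,1-z),\qquad(1-z,\,0,\,z)$$

for some $z\in[0,1]$. On the three-edge path to the next node of type $(1,1,1)$, the first and last edges carry the same vector. Hence $z$ is constant around the cycle of variable $j$, and we call it $z_j$.

A node of type $(1,1,0)$ turns $(z,1-z,0)$ into $(1-z,z,0)$. So for a literal of value $\lambda$ in row $i$, the corresponding middle edges at $v_i$ and $v_i''$ carry $(\lambda,1-\lambda,0)$.

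Let $\Lambda_i$ be the left-hand side of (6). By conservation at $v_i$, the row edge brings in $\Lambda_i$ units of commodity 1 and takes away $\Lambda_i$ units of commodity 2. Its capacity is thus at least $2\Lambda_i$, and $z$ solves the $B$-relaxed system.

Conversely, let $z$ be a solution. Put the vectors above on the middle edges, complete them at the cycle nodes according to their types, and put $(n_i-\Lambda_i,\Lambda_i,0)$ on $v_i'v_i''$. Saturate the source and sink edges, and exchange $\Lambda_i$ units of commodities 1 and 2 over each row edge. This is a flow within $y^B$. □

### 5.3. Proofs of the lower bounds

*Proof of Theorem 2.* Apply Theorem 7 with $\varepsilon/2$ in place of $\varepsilon$. Use the network of Sect. 5.1 for (i) and (ii), and that of Sect. 5.2 for (iii). By padding, $N$ may be assumed large.

In case (a) of Theorem 7, let $B$ be the set of violated soft rows. The $B$-relaxed system is solvable, so $y^B$ is feasible by Lemma 13 or Lemma 15. It costs at most $N^{\varepsilon/2}\le|V|^\varepsilon$.

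In case (b), consider a design $y$ of cost less than $N^{1-\varepsilon/2}$. It uses no step of cost $N$. Hence $y\le y^B$ for a set $B$ of fewer than $N^{1-\varepsilon/2}$ soft rows.

Suppose that $y$ is feasible, or in cases (i) and (ii) merely that $(1+|V|^{-7})y$ is. Then Lemma 14 or Lemma 15 gives a vector that violates only rows of $B$ by more than $1/(2N)$. This contradicts case (b) of Theorem 7. Since $|V|=O(N)$, we have $N^{1-\varepsilon/2}\ge|V|^{1-\varepsilon}$ for large $N$, and the theorem follows. □

*Proof of Corollary 3.* We use the argument of Karp and Papadimitriou [12]. We may assume that $\varepsilon<1$ is rational. Apply Theorem 2 with $\varepsilon/3$.

If the formula is unsatisfiable, the bound of the class is at least $|V|^{2\varepsilon/3}$. By linear programming duality, the same bound is given by $0\le x\le1$ and at most $\sum_eT_e$ members of the class. These members and their certificates prove that $\mathrm{OPT}>|V|^{\varepsilon/3}$, and the proof can be checked in polynomial time.

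If the formula is satisfiable, no such proof exists, because the inequalities are valid. Thus unsatisfiability is in NP. □

## 6. Conclusions and future work

Unless P = NP, the best polynomial-time ratio for MULTISUN lies between $|V|^{1-\varepsilon}$ and $24|V|$, with or without single failures. Unless NP = coNP, no certifiable class of cutting planes passes the lower of these limits. A general explanation of the small gaps observed in [17] must therefore use properties of the data. Sparsity, planarity and small treewidth of the supply graph do not suffice. In Model 1, a small number of demands does not suffice either.

Our hard instances are extension problems in which the free capacity is almost exhausted in one operating state. The proof tolerates a relative overload of $|V|^{-7}$, and it says nothing about algorithms that may exceed capacities by a constant factor. It also does not cover one or two demands, outerplanar supply graphs, or Model 2 with a bounded number of demands. In the first two cases cut inequalities decide feasibility, so a different construction would be needed.
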